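\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\nop}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{Minimax rates, up to logarithms, for monotone covariance changes with arbitrary structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
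We consider testing for one change in the covariance matrix of $n$ independent, centered observations in $\RR^p$. The change is monotone, meaning an increase or a decrease in the semidefinite order, and its structure is prescribed but arbitrary. Suppose first that the change dominates a rank-one matrix whose direction lies in a set $V$, and that the data are sub-Gaussian with bounded one-dimensional densities. We define a number $\gamma$ from $n$ and the masses that priors on $V$ give to spherical caps. For every $V$, the minimax testing rate lies between $\gamma/\log(e+\gamma)$ and $\gamma$, up to constants, provided that $n\ge\gamma$. The logarithm cannot be removed, and the upper bound is attained by averaging univariate variance ratio tests. A variant gives, to the same accuracy, the number of observations needed for a change of any fixed size, including in the high-dimensional region. Second, for Gaussian data with a known bound on the noise level, a scan of linear functionals of the empirical covariances is optimal up to a factor of order $\log^4(ep)$ for every class of monotone changes, of any rank. We also find the rate up to constants for changes of arbitrary sign, when the change and the noise level are both measured along $V$ and $n$ exceeds that rate.
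\end{abstract}

\section{Introduction}

A change in a large covariance matrix can only be found from a short stretch of data if something is known about its form. The affected variables may be few, or they may form a connected region, or they may all move in the same direction. Each kind of knowledge defines its own testing problem. It is natural to ask how much such knowledge is worth, and how a test should use it.

For sparsity, \citet{moen} gave an answer. He showed that a variance ratio test attains the minimax rate $\log\log(8n)$ for univariate data. For $p$-dimensional changes with an $s$-sparse leading direction he proved the lower bound $s\log(ep/s)\vee\log\log(8n)$, and matched it when both segments have at least this order of length. His work builds on \citet{berthet}, \citet{cai} and \citet{wang}. He also observed that his rate lacks the elbow that \citet{liu} found for a change in mean. Dense mean changes call for chi-square statistics, which beat any scan of linear statistics by a polynomial factor. For covariance changes, a scan of one-dimensional variances is optimal at every sparsity.

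We show that this observation reflects a general law for monotone changes. Let $\Sigma_1,\Sigma_2\preccurlyeq\sigma^2I$ be the covariances before and after a changepoint $t_0$, and let $V$ be any set of unit vectors. Suppose that one of $\pm(\Sigma_1-\Sigma_2)$ dominates $\kappa\sigma^2uu^\top$ for some $u\in V$, and measure the signal strength by $\min(t_0,n-t_0)\kappa^2$. Define
\begin{equation}\label{eq:gammaV}
\gamma_V=\sup_{\pi}\ \inf_{v\in S^{p-1},\ \alpha>0}\ \frac{\log\log(8n)+\log\big(1/\pi\{u:|u^\top v|\ge\alpha\}\big)}{\alpha^4},
\end{equation}
where $\pi$ ranges over finitely supported probability measures on $V$. Our main result, in Section \ref{sec:spike}, is that for sub-Gaussian data with bounded one-dimensional densities and $n\ge\gamma_V$, the minimax rate $\rho^*$ satisfies
\begin{equation}\label{eq:main}
\frac{\gamma_V}{\log(e+\gamma_V)}\ \lesssim\ \rho^*\ \lesssim\ \gamma_V .
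\end{equation}
Nothing is assumed about $V$, the constants do not depend on $p$, and the logarithm is necessary for some $V$. The upper bound is attained by averaging the univariate variance ratio test over directions. A second formula covers changes of any fixed size and segments of any length.

Section \ref{sec:rank} treats an arbitrary class of monotone changes, of any rank. For Gaussian data, a scan of linear functionals of the empirical covariances is then optimal up to a factor of order $\log^4(ep)$. Thus no class of monotone changes allows the polynomial gain that chi-square statistics bring for the mean. Section \ref{sec:norm} drops monotonicity and measures both the change and the noise along $V$. There the rate follows, up to constants, from two classical theorems. None of our tests is claimed to be computationally efficient.

The difficulty lies in the lower bounds. The usual method requires an exponential moment of the squared overlap $(u^\top u')^2$ of two independent draws from a prior. It has been carried out for particular structures by \citet{berthet}, \citet{cai} and \citet{abl}, and \citet{perry} give conditions for general priors in terms of the large deviations of the overlap. For structured mean shifts, see \citet{addario} and \citet{apv}. The critical radius in the latter problem was recently determined up to constants by an optimization over priors \citep{blocks}. These works do not say that a fixed, simple form of covariance test is always nearly optimal. For that one has to show that a prior which defeats every one-dimensional test also has small overlaps. This is the content of Propositions \ref{prop:vector} and \ref{prop:matrix}.

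Several ideas are borrowed. The dyadic grid and the mixture over its points come from \citet{liu}. The variance ratio, and the use of a rank-one decrease as a hard alternative, come from \citet{moen}. The form of \eqref{eq:main}, in which spread-out measures determine a threshold up to a logarithm, is modeled on \citet{fknp}, although the proof is different. Our proofs split a measure into well-behaved pieces at a small cost in information, in the spirit of \citet{raghavendra}, \citet{austin}, \citet{eldan} and \citet{elalaoui}. Conditioning arguments with matrix entropy as a potential appear in \citet{brandao}.

We write $S^{p-1}$ for the unit sphere, $\lVert\cdot\rVert$ for the Euclidean norm, and $\ip AB=\Tr(AB)$ for symmetric matrices, with associated norm $\nF{\cdot}$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Relative entropy is $\KL(\cdot\|\cdot)$ and mutual information is $\MI(\cdot\,;\cdot)$. A \emph{prior} is a finitely supported probability measure. The letters $c,C$ denote positive constants that may change between lines. Throughout, $n\ge2$, $b_n=\log\log(8n)\ge1$, and $\mathcal T$ is the set of powers of two in $[1,n/2]$, so that $|\mathcal T|\le2e^{b_n}$. We often use the Gibbs variational formula
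\begin{equation}\label{eq:gibbs}
\log\EE_\pi e^{f}=\sup_\nu\{\EE_\nu f-\KL(\nu\|\pi)\}.
\end{equation}

\section{Results for changes along a structured direction}\label{sec:spike}

The following is, in essence, Assumption 3 of \citet{moen}. We fix $w\ge(2\pi)^{-1/2}$ and $\tau\ge2$, so that Gaussian data are allowed.

\begin{assumption}\label{ass}
The vectors $X_1,\dots,X_n\in\RR^p$ are independent and centered, with positive definite covariances. For all $i$ and $v\in S^{p-1}$, the variable $Y=v^\top X_i/\{\EE(v^\top X_i)^2\}^{1/2}$ has a density bounded by $w$ and satisfies $\EE\exp(Y^2/\tau^2)\le2$.
\end{assumption}

Fix $\sigma>0$ and a non-empty set $\mathcal D$ of positive semidefinite matrices of operator norm one. Under $H_0$, the observations have a common unknown covariance $\Sigma\preccurlyeq\sigma^2I$. Under $H_1(\rho)$, the covariance is $\Sigma_1\preccurlyeq\sigma^2I$ for $i\le t_0$ and $\Sigma_2\preccurlyeq\sigma^2I$ for $i>t_0$, where
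\begin{equation}\label{eq:alt}
\Sigma_1-\Sigma_2\succcurlyeq\kappa\sigma^2D\quad\text{or}\quad\Sigma_2-\Sigma_1\succcurlyeq\kappa\sigma^2D\qquad\text{for some }D\in\mathcal D,
\end{equation}
and $\Delta\kappa^2\ge\rho$, with $\Delta=\min(t_0,n-t_0)$. Both $t_0$ and $\kappa>0$ are unknown. The minimax testing error is
\[
\mathcal M(\rho)=\inf_\psi\Big\{\sup_{P\in H_0}\EE_P\psi+\sup_{P\in H_1(\rho)}\EE_P(1-\psi)\Big\},
\]
where $\psi$ ranges over tests and $P$ over laws satisfying Assumption \ref{ass}. Since \eqref{eq:alt} forces $\kappa<1$, the alternative is empty for $\rho\ge n/2$. This explains the truncation by $n$ in our lower bounds.

\begin{definition}\label{def}
Let $\mathcal U$ be a set and $\mathcal A$ a compact metric space. Let $Q:\mathcal U\times\mathcal A\to[0,\infty)$ be bounded, and continuous in its second argument. For $b\ge1$, put
\[
\gamma(Q,b)=\sup_\pi\ \inf_{a\in\mathcal A,\ y>0}\ \frac{b+\log\big(1/\pi\{u:Q(u,a)\ge y\}\big)}{y},
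\]
where $\pi$ ranges over priors on $\mathcal U$ and $\log(1/0)=\infty$.
\end{definition}

In this section $\mathcal D=\{uu^\top:u\in V\}$ for a non-empty $V\subseteq S^{p-1}$. With $Q_0(u,v)=(u^\top v)^4$ on $V\times S^{p-1}$, the number in \eqref{eq:gammaV} is $\gamma_V=\gamma(Q_0,b_n)$.

\begin{theorem}\label{thm:spike}
Let $\delta\in(0,1)$. There are $C>0$ depending only on $\delta,w,\tau$, and $c>0$ depending only on $\delta$, such that the following hold for all $n$, $p$ and $V$.
\begin{enumerate}
\item[A:] If $\rho\ge C\gamma_V$, then $\mathcal M(\rho)\le\delta$.
\item[B:] If $\rho\le c\,[\{\gamma_V/\log(e+\gamma_V/b_n)\}\wedge n]$, then $\mathcal M(\rho)\ge1-\delta$, even if the data are known to be Gaussian.
\end{enumerate}
\end{theorem}

Any prior bounds $\gamma_V$ from below, and any covering bounds it from above. If $N$ caps of the form $\{u:|u^\top v|\ge\alpha\}$ cover $V$, then one of them has mass at least $1/N$, so
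\begin{equation}\label{eq:cover}
\gamma(Q_0,b)\le(b+\log N)/\alpha^4 .
\end{equation}
The sphere is covered by $3^p$ caps with $\alpha=1/2$, and hence $b\le\gamma(Q_0,b)\le16(b+p\log3)$. For $p=1$ we have $\gamma_V=b_n$, and the two parts of Theorem \ref{thm:spike} give the univariate rate of \citet{moen}. For $s$-sparse directions, \eqref{eq:cover} gives his rate $s\log(ep/s)\vee b_n$ as an upper bound. In that case his direct calculation shows that no logarithm is lost.

Wide caps can be much better than narrow ones. Suppose the coordinates form $M$ groups of size $q$, and $u$ equals $s^{-1/2}$ on $s$ coordinates of one group. The $M$ group averages give $\gamma_V\le(q/s)^2(b_n+\log M)$, which can be far below $\log|V|$.

If $V$ is finite and a group of orthogonal maps acts transitively on it, no optimization over priors is needed. With $f(\alpha)$ the largest fraction of $V$ in a cap $\{u:|u^\top v|\ge\alpha\}$,
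\[
\gamma_V\asymp\inf_{\alpha>0}\ \alpha^{-4}\big[b_n+\log\{1/f(\alpha)\}\big].
\]
To see this, average the prior of Lemma \ref{lem:dual}(a) over the group and apply Markov's inequality.

\subsection{Upper bound}

Let $\widehat\Sigma_{1,t}$ and $\widehat\Sigma_{2,t}$ be the averages of $X_iX_i^\top$ over the first and the last $t$ observations. Put $g(z)=|z|\wedge z^2$ and, with $c_0$ from Lemma \ref{lem:conc},
\begin{equation}\label{eq:G}
G_t(v)=c_0\,t\,g\bigg(\log\frac{v^\top\widehat\Sigma_{1,t}v}{v^\top\widehat\Sigma_{2,t}v}\bigg).
\end{equation}
This is an increasing function of the univariate statistic of \citet{moen}, computed along $v$. Lemma \ref{lem:dual}(b), applied to $Q_0$ and $b=b_n$, supplies a probability measure $\omega$ on the sphere that depends only on $V$ and $n$. Our test is the soft scan
\begin{equation}\label{eq:test}
\psi=\mathbf 1\Big\{\max_{t\in\mathcal T}\ \log\int e^{G_t}\,d\omega>b+\log(8/\delta)\Big\}.
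\end{equation}

\begin{proposition}\label{prop:upper}
Under Assumption \ref{ass}, the test \eqref{eq:test} has Type I error at most $\delta/2$ for every constant covariance. Its Type II error over $H_1(\rho)$ is at most $\delta/2$ if $\rho\ge C\gamma_V$, where $C$ depends only on $\delta,w,\tau$.
\end{proposition}

The test uses none of $\sigma$, $\kappa$ and $t_0$.

\subsection{Lower bound}

The definition of $\gamma_V$ provides a prior with tails of the form $\exp(-\gamma_V\alpha^4)$ in every fixed direction. The chi-square method needs tails of the form $\exp(-\gamma_V\alpha^2)$ for the overlap of two independent draws. Conditioning on one draw only gives the fourth power, which is far weaker when $\alpha$ is small. The next inequality closes this gap.

\begin{proposition}\label{prop:vector}
Let $\xi,\xi'$ be independent copies of a finitely supported random vector. Suppose that $\lVert\xi\rVert^4\le R$ and that $\EE\exp\{(v^\top\xi)^4\}\le e^b$ for all unit vectors $v$, where $b\ge1$. Then, with $L=\log(e+R/b)$,
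\[
\EE\exp\bigg\{\frac{(\xi^\top\xi')^2}{144L}\bigg\}\le3e^{b/L}.
\]
\end{proposition}

The proof reveals $\xi$ in about $L$ stages. At stage $j$, the revealed part has squared length of order $r_j=2^jr_0$, and the remainder behaves like a sub-Gaussian vector with variance $1/r_j$. These two factors cancel in the overlap.

\subsection{The high-dimensional region}

The guarantee in Theorem \ref{thm:spike}A is only informative when $\Delta\gtrsim\gamma_V$. Shorter segments can still suffice if $\kappa$ is close to one, that is, if some variance nearly vanishes. To describe this, fix $\kappa\in(0,1)$ and an integer $1\le m\le n/2$. Let $\mathcal M(m,\kappa)$ be the minimax testing error against all changes that satisfy \eqref{eq:alt} with this $\kappa$ and have $\Delta\ge m$. Put
\[
Q_\kappa(u,v)=-\kappa^{-2}\log\{1-\kappa^2(u^\top v)^4\},\qquad\gamma_{V,\kappa}=\gamma(Q_\kappa,1).
\]

\begin{theorem}\label{thm:all}
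Let $\delta\in(0,1)$. With constants depending on the same quantities as in Theorem \ref{thm:spike}, the following hold for all $n,p,V,m$ and $\kappa$.
\begin{enumerate}
\item[A:] If $m\kappa^2\ge C\gamma_{V,\kappa}$, then $\mathcal M(m,\kappa)\le\delta$.
\item[B:] If $m\kappa^2\le c\,\gamma_{V,\kappa}/\log(e+\gamma_{V,\kappa})$, then $\mathcal M(m,\kappa)\ge1-\delta$, even for Gaussian data.
\end{enumerate}
\end{theorem}

For $\kappa\le1/2$ we have $Q_0\le Q_\kappa\le4Q_0/3$, so $\gamma_{V,\kappa}\asymp\gamma(Q_0,1)$. As $\kappa$ approaches one, the fine geometry of $V$ becomes relevant. For instance, if $N$ Euclidean balls of radius $\sqrt{1-\kappa}$ centered on the sphere cover $V$, the argument behind \eqref{eq:cover} gives $\gamma_{V,\kappa}\lesssim\log(eN)/\log\{e/(1-\kappa)\}$.

The logarithm in the lower bounds is needed.

\begin{proposition}\label{prop:sharp}
For each integer $r\ge1$ there is a set $V$ in dimension $p\asymp4^r$ with $\gamma(Q_0,1)\asymp4^r$ such that $\mathcal M(m,\kappa)\le\delta$ whenever $m\kappa^2\ge C4^r/r$. Here $C$ depends only on $\delta$ and $\tau$.
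\end{proposition}

For these sets and $\kappa\le1/2$, Theorem \ref{thm:all}B is sharp up to a constant. Moreover, $\Delta\kappa^2\ge\rho$ implies $\Delta\ge\rho$ and $\kappa^2\ge2\rho/n$. The same sets therefore show that Theorem \ref{thm:spike}B is sharp when $n$ is a fixed multiple of $\rho$.

\section{Results for monotone changes of arbitrary rank}\label{sec:rank}

Now let $\mathcal D$ be any non-empty set of positive semidefinite matrices of operator norm one. Write $\mathcal M_{\mathrm G}(\rho)$ for the minimax testing error when both hypotheses are restricted to Gaussian data. Put $Q(D,A)=\ip AD^2$ for $D\in\mathcal D$ and symmetric $A$ with $\nF A=1$, and let $\gamma_{\mathcal D}=\gamma(Q,b_n)$.

\begin{theorem}\label{thm:rank}
Let $\delta\in(0,1)$. There are $c,C>0$ depending only on $\delta$ such that the following hold for all $n$, $p$ and $\mathcal D$.
\begin{enumerate}
\item[A:] If $\rho\ge C\gamma_{\mathcal D}$, then $\mathcal M_{\mathrm G}(\rho)\le\delta$. This is achieved by a soft scan \eqref{eq:test} of the linear statistics $\sigma^{-2}\ip{H}{\widehat\Sigma_{1,t}-\widehat\Sigma_{2,t}}$ over matrices $0\preccurlyeq H\preccurlyeq I$.
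\item[B:] If $\rho\le c\,[\{\gamma_{\mathcal D}/\log^4(ep)\}\wedge n]$, then $\mathcal M_{\mathrm G}(\rho)\ge1-\delta$.
\end{enumerate}
\end{theorem}

We do not know the best power of the logarithm. The lower bound rests on a matrix analogue of Proposition \ref{prop:vector}.

\begin{proposition}\label{prop:matrix}
Let $\Xi,\Xi'$ be independent copies of a finitely supported, positive semidefinite $p\times p$ random matrix. Suppose that $\nF\Xi^2\le R$ and that $\EE\exp(\ip A\Xi^2)\le e^b$ for all symmetric $A$ with $\nF A=1$, where $1\le b\le R$. Then, with $\ell=\log(e+pR/b)$ and an absolute constant $c\in(0,1]$,
\[
\EE\exp\big(c\ip{\Xi}{\Xi'}/\ell^4\big)\le\exp(b/\ell^4).
\]
\end{proposition}

Monotonicity is essential here. Consider the indefinite changes $\Sigma_1-\Sigma_2=\kappa\sigma^2(e_1z^\top+ze_1^\top)$, where $z$ is a unit vector orthogonal to $e_1$. Taking $z$ with independent random signs and using Hoeffding's inequality shows that the corresponding $\gamma(Q,b_n)$ is at least of order $p$. On the other hand, form two independent estimates of $\sigma^{-2}(\Sigma_1-\Sigma_2)e_1$, each from $t$ Gaussian observations on either side. Their inner product has mean $\kappa^2$ and variance of order at most $p/t^2+\kappa^2/t$, so $t\kappa^2\gtrsim\sqrt p$ suffices. The polynomial gain known from mean changes thus returns.

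\section{Results for changes of arbitrary sign}\label{sec:norm}

Indefinite changes can be handled if the noise is measured in the same way as the change, as in Proposition 5 of \citet{moen}. For non-empty $V\subseteq S^{p-1}$, put $\lambda^V(A)=\sup_{v\in V}|v^\top Av|$ and
\[
d(V)=\sup\Big\{\big(\EE\sup_{v\in V}|v^\top\zeta|\big)^2:\ \zeta\sim\mathrm N_p(0,\Sigma),\ \lambda^V(\Sigma)\le1\Big\}.
\]
This is the largest effective rank, in the sense of \citet{kl}, that a covariance can have for the seminorm induced by $V$. It is at most $p$. Suppose that Assumption \ref{ass} holds and that all covariances satisfy $\lambda^V(\Sigma)\le\sigma^2$, with $\sigma$ known. Let $\mathcal M^V(\rho)$ be the minimax error for testing a constant covariance against a single change with $\Delta\,\lambda^V(\Sigma_1-\Sigma_2)^2/\sigma^4\ge\rho$.

\begin{theorem}\label{thm:norm}
Let $\delta\in(0,1)$. There are $c,C>0$ depending only on $\delta$ and $\tau$ such that, for all $n$, $p$ and $V$, we have $\mathcal M^V(\rho)\le\delta$ if $\rho\ge C\{d(V)\vee b_n\}$, and $\mathcal M^V(\rho)\ge1-\delta$ if $\rho\le c\,[\{d(V)\vee b_n\}\wedge n]$.
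\end{theorem}

For $s$-sparse directions, $d(V)\asymp s\log(ep/s)$. The choice $\Sigma=I$ gives the lower bound, and the upper bound holds because $\Sigma^{1/2}V$ lies in $\binom ps$ unit balls of dimension at most $s$. Theorem \ref{thm:norm} therefore extends the sparse rate to every set of directions.

\section{Proofs of main results}

\subsection{Proofs of results from Section \ref{sec:spike}}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Under a constant covariance, Lemma \ref{lem:conc}(a) gives $\EE e^{G_t(v)}\le2$, so Lemma \ref{lem:scan}(a) bounds the Type I error.

Under the alternative, let $t\le\Delta$, and let $u\in V$ be the direction in \eqref{eq:alt}. Put $z_v=\log(v^\top\Sigma_1v/v^\top\Sigma_2v)$ and $y=\kappa(u^\top v)^2$. The two variances differ by at least $y\sigma^2$, and the larger is at most $\sigma^2$. Hence $|z_v|\ge z:=-\log(1-y)$. The quantity $-\log(1-y^2)$ is at most $z$. It is also at most $z^2$, since its derivative with respect to $z$ is $2y/(1+y)\le2z$. Thus $g(z_v)\ge\kappa^2Q_\kappa(u,v)$.

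The function $\sqrt g$ is even, and it is concave and increasing on $[0,\infty)$. It is therefore subadditive, so
\begin{equation}\label{eq:quasi}
g(x+x')\le2g(x)+2g(x').
\end{equation}
Let $\widehat z_v$ be the logarithm in \eqref{eq:G}, and put $N(v)=c_0tg(\widehat z_v-z_v)$. By \eqref{eq:quasi} and Lemma \ref{lem:conc}(a),
\begin{equation}\label{eq:signal}
G_t(v)\ge\tfrac12c_0t\kappa^2Q_\kappa(u,v)-N(v),\qquad\EE e^{N(v)}\le2 .
\end{equation}
Choose $t\in\mathcal T$ with $\Delta/2<t\le\Delta$. As $Q_\kappa\ge Q_0$, we get $G_t(v)\ge c_0\rho Q_0(u,v)/4-N(v)$. Lemma \ref{lem:scan}(b) now applies if $\rho\ge C\gamma_V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:vector}]
Let $\pi$ be the law of $\xi$. Let $\nu$ be any law of a pair with $h=\KL(\nu\|\pi\otimes\pi)<\infty$. We will show that
\begin{equation}\label{eq:transport}
(\EE_\nu\,\xi^\top\xi')^2\le72(b+Lh).
\end{equation}
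In Steps 1 to 3, $(\xi,\xi')$ has law $\nu$. Put $B=b+h$. The information $\MI(\xi;\xi')$ and the relative entropies of the two marginals with respect to $\pi$ are all at most $h$.

Let $Z$ be any finitely valued variable defined jointly with $\xi$. Apply \eqref{eq:gibbs} to the conditional law of $\xi$ given $Z$ and to $f(\xi)=(v^\top\xi)^4$, with $v$ pointing along $\EE(\xi|Z)$. By Jensen's inequality, $\lVert\EE(\xi|Z)\rVert^4$ is at most $b$ plus the relative entropy of this conditional law with respect to $\pi$. Averaging over $Z$ gives
\begin{equation}\label{eq:budget}
\big\{\EE\lVert\EE(\xi|Z)\rVert^2\big\}^2\le\MI(\xi;Z)+B .
\end{equation}

\textbf{Step 1.} We reveal $\xi$ in stages. Put $J=\lceil L\rceil\le2L$, $r_j=2^j\sqrt B$ and
\[
\Phi_j(Z)=\EE\lVert\EE(\xi|Z)\rVert^2-\MI(\xi;Z)/r_j .
\]
Let $Z_{-1}$ be constant. For $j=0,\dots,J-1$, let $Z_j$ maximize $\Phi_j$ among finitely valued variables that determine $Z_{j-1}$. A maximizer exists by Lemma \ref{lem:exist}. Finally, let $Z_J=(Z_{J-1},\xi)$. Put $\mu_j=\EE(\xi|Z_j)$ and $R_j=\EE\lVert\mu_j\rVert^2$, so that $\mu_J=\xi$.

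For $j<J$ we have $\Phi_j(Z_j)\ge\Phi_j(Z_{j-1})\ge\Phi_{j-1}(Z_{j-1})$, and hence $\Phi_j(Z_j)\ge0$ by induction. So $\MI(\xi;Z_j)\le r_jR_j$, and \eqref{eq:budget} gives $R_j^2\le r_jR_j+r_j^2$. Also $R_J\le\sqrt R\le r_J$, because $4^JB\ge e^Lb\ge R$. Therefore
\begin{equation}\label{eq:size}
R_j\le2r_j,\qquad0\le j\le J .
\end{equation}
Construct $Z_j'$ and $\mu_j'$ from $\xi'$ in the same way, with independent auxiliary randomness. Then $\MI(Z_J;Z_J')=\MI(\xi;\xi')\le h$.

\textbf{Step 2.} We bound how well one side predicts the increments of the other. Put $W=Z_J'$ and $q_j=\MI(Z_{j+1};W|Z_j)$ for $0\le j<J$. By the chain rule, $\sum_jq_j\le h$. We claim that
\begin{equation}\label{eq:increment}
\EE\lVert\EE(\mu_{j+1}-\mu_j|Z_j,W)\rVert^2\le q_j/r_j .
\end{equation}
Let $\widetilde W$ have the same conditional law as $W$ given $Z_{j+1}$, and be conditionally independent of $\xi$ given $Z_{j+1}$. Replacing $W$ by $\widetilde W$ changes neither side of \eqref{eq:increment}. Moreover,
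\[
\EE(\xi|Z_j,\widetilde W)=\EE(\mu_{j+1}|Z_j,\widetilde W),\qquad\MI(\xi;\widetilde W|Z_j)\le\MI(Z_{j+1};\widetilde W|Z_j)=q_j .
\]
The pair $(Z_j,\widetilde W)$ is a competitor in the maximization that defines $Z_j$. By orthogonality and the chain rule,
\[
0\ge\Phi_j(Z_j,\widetilde W)-\Phi_j(Z_j)=\EE\lVert\EE(\xi|Z_j,\widetilde W)-\mu_j\rVert^2-\MI(\xi;\widetilde W|Z_j)/r_j ,
\]
which proves \eqref{eq:increment}. The same holds with the sides exchanged, for numbers $q'_j$ with $\sum_jq_j'\le h$.

\textbf{Step 3.} Write
\[
\xi^\top\xi'=\mu_0^\top\mu_0'+\sum_{j=0}^{J-1}\big\{(\mu_{j+1}-\mu_j)^\top\mu_{j+1}'+\mu_j^\top(\mu'_{j+1}-\mu'_j)\big\}.
\]
Since $\mu'_{j+1}$ is a function of $W$, the Cauchy--Schwarz inequality, \eqref{eq:size} and \eqref{eq:increment} give
\[
|\EE(\mu_{j+1}-\mu_j)^\top\mu'_{j+1}|\le\{(q_j/r_j)\cdot2r_{j+1}\}^{1/2}=2\sqrt{q_j}.
\]
In the same way, $|\EE\mu_j^\top(\mu'_{j+1}-\mu'_j)|\le2(q'_j)^{1/2}$ and $|\EE\mu_0^\top\mu_0'|\le2\sqrt B$. Hence $|\EE\xi^\top\xi'|\le2\sqrt B+4\sqrt{Jh}$. The square of this bound is at most $8(b+h)+64Lh$, which proves \eqref{eq:transport}.

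\textbf{Step 4.} Let $\xi,\xi'$ be independent again, and let $y>0$. If one of the events $\{\pm\xi^\top\xi'\ge y\}$ has probability $e^{-h}>0$, take $\nu$ to be the law conditioned on it. Then \eqref{eq:transport} gives $h\ge(y^2/72-b)/L$. Thus $U=(\xi^\top\xi')^2/(72L)$ satisfies $\PP(U\ge x)\le2e^{b/L-x}$ for $x>0$. Integrating, $\EE e^{U/2}\le1+2e^{b/L}\le3e^{b/L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spike}]
Part A is Proposition \ref{prop:upper}. For part B, let $u,u'$ be independent draws from the prior of Lemma \ref{lem:dual}(a). Apply Proposition \ref{prop:vector} to $\xi=(\gamma_V/8)^{1/4}u$, with $R=\gamma_V$ and $b=b_n$. This gives $\EE\exp\{\beta(u^\top u')^2\}\le3e^{b_n/L}$, where $L=\log(e+\gamma_V/b_n)$ and $\beta=\gamma_V/(1152L)$. Since $(u^\top u')^2=\ip{uu^\top}{u'u'^\top}$, Lemma \ref{lem:mixture} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
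Write $\gamma=\gamma_{V,\kappa}$. For part A, use the test \eqref{eq:test} with $\{m\}$ in place of $\mathcal T$, with $b=1$, and with the measure $\omega$ that belongs to $Q_\kappa$. The claim follows from Lemma \ref{lem:conc}(a), \eqref{eq:signal} and Lemma \ref{lem:scan}.

For part B, draw $u$ from the prior of Lemma \ref{lem:dual}(a) for $Q_\kappa$. Take Gaussian data with $t_0=m$, $\Sigma_1=\sigma^2(I-\kappa uu^\top)$ and $\Sigma_2=\sigma^2I$. Let $\chi^2$ be the chi-square divergence of this mixture from the Gaussian null with covariance $\sigma^2I$. By \eqref{eq:det} below and the inequality $-\log(1-y)\le y-\log(1-y^2)$,
\[
1+\chi^2=\EE\{1-\kappa^2(u^\top u')^2\}^{-m/2}\le\EE\exp\big[\tfrac12m\kappa^2\{(u^\top u')^2+Q_\kappa(u,u')\}\big].
\]
Put $\beta=\gamma/\{1152\log(e+\gamma)\}$. Since $Q_\kappa\ge Q_0$, Proposition \ref{prop:vector} gives $\EE\exp\{\beta(u^\top u')^2\}\le3e$. Conditioning on $u'$ gives $\EE\exp\{\beta Q_\kappa(u,u')\}\le e$. If $m\kappa^2\le\varepsilon\beta$ with $\varepsilon\le1$, the Cauchy--Schwarz and Jensen inequalities yield $1+\chi^2\le(3e^2)^{\varepsilon/2}$. The testing error is at least $1-\sqrt{\chi^2}/2$, which exceeds $1-\delta$ for small $\varepsilon$.
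\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Split the coordinates into blocks of sizes $4^k$, $k=1,\dots,r$, and put $S=\sum_{k=1}^r2^k$. Let $V$ consist of all vectors whose entries in block $k$ are $\pm(2^kS)^{-1/2}$. These are unit vectors, and $p\asymp S^2\asymp4^r$.

Let $u$ be uniform on $V$, and fix a unit vector $v$ and $x>0$. By the Cauchy--Schwarz inequality, the blocks with $2^k\le\sqrt x$ contribute at most $\sqrt2x^{1/4}$ to $\sqrt S|u^\top v|$. The other blocks contribute a Rademacher sum with variance at most $x^{-1/2}$. By Hoeffding's inequality, its absolute value reaches $\sqrt2x^{1/4}$ with probability at most $2e^{-x}$. So $\PP\{S^2(u^\top v)^4\ge64x\}\le2e^{-x}$, which gives $\gamma(Q_0,1)\ge S^2/64$. The reverse bound, up to a constant, follows from \eqref{eq:cover}.

For the test, take $\sigma=1$ and $t=\lfloor m/2\rfloor$, which is positive if $C\ge1$. Let $\Lambda$ be diagonal with entries $2^{-k}$ in block $k$. Then $\Tr\Lambda^2=r$, and $u^\top\Lambda u=r/S$ for $u\in V$. From the first $m$ and the last $m$ observations, form two independent differences $\widehat D_1,\widehat D_2$ of empirical covariances, each using $t$ observations on either side. Put $Y_i=\Lambda^{1/2}\widehat D_i\Lambda^{1/2}$ and $T=\ip{Y_1}{Y_2}$. Then $\EE T=\nF{\EE Y_1}^2$. This is zero under $H_0$ and at least $(\kappa r/S)^2$ under the alternative.

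Let $\widetilde X_i$ be an independent copy of $X_i$. The covariance operator of $\Lambda^{1/2}X_iX_i^\top\Lambda^{1/2}$ is dominated by its second moment operator, whose squared Hilbert--Schmidt norm is
\[
\EE(X_i^\top\Lambda\widetilde X_i)^4\le C\,\EE\lVert\Lambda\widetilde X_i\rVert^4\le C(\Tr\Lambda^2)^2=Cr^2 .
\]
Here we used Assumption \ref{ass} and Minkowski's inequality. The covariance operators of $Y_1$ and $Y_2$ therefore have Hilbert--Schmidt norm at most $Cr/t$, so that $\operatorname{Var}T\le C\{(r/t)^2+(r/t)\EE T\}$. Reject when $T$ exceeds a large multiple of $r/t$. By Chebyshev's inequality, both errors are at most $\delta/2$ once $(\kappa r/S)^2\ge Cr/t$.
\end{proof}

\subsection{Proofs of results from Section \ref{sec:rank}}

\begin{proof}[Proof of Proposition \ref{prop:matrix}]
Let $\pi$ be the law of $\Xi$. Let $(\Xi,\Xi')$ now have any law $\nu$ with $h=\KL(\nu\|\pi\otimes\pi)<\infty$. By \eqref{eq:gibbs}, it is enough to prove that
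\begin{equation}\label{eq:goal}
\EE\ip{\Xi}{\Xi'}\le C(\ell^4h+b).
\end{equation}
Put $B=b+h$. The argument that gave \eqref{eq:budget} shows that, for every finitely valued $Z$,
\begin{equation}\label{eq:budget2}
\EE\nF{\EE(\Xi|Z)}^2\le\MI(\Xi;Z)+B,
\end{equation}
and likewise for $\Xi'$.

\textbf{Step 1.} We split matrices according to the size of their eigenvalues. Put $\lambda_a=2^a\sqrt{b/p}$ for $a=0,1,\dots$, stopping at the first $a$ with $\lambda_a\ge\sqrt R$. Then $\sum_a\lambda_a^2\le6R$. For $0\preccurlyeq M\preccurlyeq\sqrt RI$, write $M=\sum_aM^{(a)}$, where $M^{(0)}$ keeps the eigenvalues in $[0,\lambda_0]$ and $M^{(a)}$ keeps those in $(\lambda_{a-1},\lambda_a]$. We have
\begin{equation}\label{eq:slices}
\sum_a\lambda_a\Tr M^{(a)}\le2\nF M^2+b .
\end{equation}
Let $\varphi(x)=x\log x$. For $\varepsilon>0$ and $0\le x\le\lambda$, we have $x\log\varepsilon-\varepsilon\le\varphi(x)\le x\log\lambda$. Taking $\varepsilon=\lambda b/(pR)$, we see that every random matrix $0\preccurlyeq N\preccurlyeq\lambda I$ satisfies
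\begin{equation}\label{eq:range}
\EE\Tr\varphi(N)-\Tr\varphi(\EE N)\le\ell\,\EE\Tr N+\lambda b/R .
\end{equation}

\textbf{Step 2.} We forget $\Xi$ in stages, through a Markov chain $\Xi=Z_0,Z_1,\dots,Z_J$ with $J=\lceil2\ell\rceil\le3\ell$. Given $Z_j$, put $M_j=\EE(\Xi|Z_j)$, $R_j=\EE\nF{M_j}^2$ and
\[
\Theta_j(Z)=\sum_a\lambda_a\Big[\EE\Tr\varphi\big\{\EE(M_j^{(a)}|Z)\big\}-\Tr\varphi\big(\EE M_j^{(a)}\big)\Big].
\]
By \eqref{eq:slices} and \eqref{eq:range}, $\Theta_j(Z)\le\ell(2R_j+7b)$. Using Lemma \ref{lem:exist}, choose the conditional law of $Z_{j+1}$ given $Z_j$ to maximize $\Theta_j(Z)-4\ell\,\MI(Z_j;Z)$ over finitely valued $Z$. A constant $Z$ gives the value zero, so
\[
\MI(\Xi;Z_{j+1})\le\MI(Z_j;Z_{j+1})\le R_j/2+2b .
\]
By \eqref{eq:budget2}, $R_{j+1}\le R_j/2+3B$. Hence $R_J\le2^{-J}R+6B\le7B$. Construct $Z'_k$ and $M'_k$ from $\Xi'$ in the same way, with independent auxiliary randomness, and put
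\[
\Psi=\max_{0\le j,k\le J}\EE\ip{M_j}{M_k'} .
\]

\textbf{Step 3.} We bound the terms that involve the last stage. Let $\widetilde Z$ have the same conditional law as $Z_J$ given $Z_k'$, and be conditionally independent of $\Xi'$ given $Z'_k$. Then $\EE(\Xi'|\widetilde Z)$ has the law of $\EE(M_k'|Z_J)$, and $\MI(\Xi';\widetilde Z)\le\MI(Z'_k;Z_J)\le h$. So \eqref{eq:budget2} gives $\EE\nF{\EE(M_k'|Z_J)}^2\le2B$. By the Cauchy--Schwarz inequality and symmetry, for all $j$ and $k$,
\begin{equation}\label{eq:last}
\EE\ip{M_J}{M_k'}\le4B,\qquad\EE\ip{M_j}{M_J'}\le4B .
\end{equation}

\textbf{Step 4.} Let $W=(Z'_0,\dots,Z'_J)$. For $j<J$, put $q_j=\MI(Z_j;W|Z_{j+1})$. The Markov property gives $q_j=\MI(Z_j;W)-\MI(Z_{j+1};W)$, so $\sum_jq_j\le h$. Define $q'_k$ symmetrically. Write
\[
\bar M_j^{(a)}=\EE(M_j^{(a)}|Z_{j+1}),\qquad\widetilde M_j^{(a)}=\EE(M_j^{(a)}|Z_{j+1},W),\qquad d_j^{(a)}=M_j^{(a)}-\bar M_j^{(a)} .
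\]
Then $\sum_a\bar M_j^{(a)}=M_{j+1}$ and $\sum_ad_j^{(a)}=M_j-M_{j+1}$. The pair $(Z_{j+1},W)$ is a competitor in the maximization of Step 2, so $\Theta_j(Z_{j+1},W)-\Theta_j(Z_{j+1})\le4\ell q_j$. Lemma \ref{lem:klein}, applied conditionally on $Z_{j+1}$, turns this into
\begin{equation}\label{eq:hellinger}
\sum_a\lambda_a\,\EE\nF{(\widetilde M_j^{(a)})^{1/2}-(\bar M_j^{(a)})^{1/2}}^2\le4\ell q_j .
\end{equation}
If $M,N\succcurlyeq0$ and $0\preccurlyeq A\preccurlyeq\lambda I$, the identity $\ip MA=\nF{A^{1/2}M^{1/2}}^2$ and the triangle inequality give
\[
|\ip{M-N}{A}|\le\sqrt\lambda\,\nF{M^{1/2}-N^{1/2}}\,\{2\ip{M+N}{A}\}^{1/2}.
\]
Now let $A_a$ be functions of $W$ with $0\preccurlyeq A_a\preccurlyeq\lambda_aI$ and $A_a\preccurlyeq M_k'$, for a single $k\le J$. Then $\EE\ip{d_j^{(a)}}{A_a}=\EE\ip{\widetilde M_j^{(a)}-\bar M_j^{(a)}}{A_a}$. By positive semidefiniteness,
\[
\sum_a\EE\ip{\widetilde M_j^{(a)}+\bar M_j^{(a)}}{A_a}\le\EE\ip{M_j+M_{j+1}}{M_k'}\le2\Psi .
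\]
Together with \eqref{eq:hellinger} and the Cauchy--Schwarz inequality, the last two displays yield
\begin{equation}\label{eq:oneside}
\Big|\sum_a\EE\ip{d_j^{(a)}}{A_a}\Big|\le4\sqrt{\ell q_j\Psi}.
\end{equation}

\textbf{Step 5.} For $j,k<J$, we have
\[
\ip{M_j-M_{j+1}}{M_k'-M'_{k+1}}=\sum_a\Big\langle d_j^{(a)},\sum_{a'\le a}d_k'^{(a')}\Big\rangle+\sum_{a'}\Big\langle\sum_{a<a'}d_j^{(a)},d_k'^{(a')}\Big\rangle .
\]
The sum $\sum_{a'\le a}d_k'^{(a')}$ is the difference between $\sum_{a'\le a}M_k'^{(a')}$ and its conditional expectation given $Z'_{k+1}$. Both matrices lie between $0$ and $\lambda_aI$. The first is dominated by $M'_k$ and the second by $M'_{k+1}$. We may therefore apply \eqref{eq:oneside} twice to the first term, and its mirror image twice to the second. This gives
\[
|\EE\ip{M_j-M_{j+1}}{M_k'-M'_{k+1}}|\le8\sqrt{\ell\Psi}\,\{q_j^{1/2}+(q'_k)^{1/2}\}.
\]
The sum of these bounds over all $j,k<J$ is at most $16(J^3\ell h\Psi)^{1/2}$. Since $\ip{M_J}{M_J'}\ge0$,
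\[
\ip{M_j}{M_k'}\le\ip{M_j-M_J}{M_k'-M_J'}+\ip{M_J}{M_k'}+\ip{M_j}{M_J'} .
\]
Telescoping the first term and using \eqref{eq:last}, we obtain $\Psi\le16(J^3\ell h\Psi)^{1/2}+8B$. Hence $\Psi\le256J^3\ell h+16B$. As $\EE\ip{\Xi}{\Xi'}\le\Psi$ and $J\le3\ell$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Write $\gamma=\gamma_{\mathcal D}$ and take $\sigma=1$. Since $Q\le p$, we have $\gamma\ge b_n/p$. Covering the leading eigenvectors as in \eqref{eq:cover}, and taking $A=vv^\top$, gives $\gamma\le16(b_n+p\log3)$.

For part A, put $\widetilde Q(D,H)=(2\ip HD-\nF H^2)\vee0$ for $0\preccurlyeq H\preccurlyeq I$. We claim that $\gamma(\widetilde Q,b_n)\le4\gamma$. Given $A$ with $\nF A=1$ and $y>0$, obtain $\widetilde A$ from $(A^2)^{1/2}$ by setting the eigenvalues above $2/\sqrt y$ to zero. The deleted eigenvalues sum to at most $\sqrt y/2$. Put $H=\sqrt y\widetilde A/2$, so that $0\preccurlyeq H\preccurlyeq I$ and $\nF H^2\le y/4$. If $0\preccurlyeq D\preccurlyeq I$ and $\ip AD^2\ge y$, then $\ip{\widetilde A}D\ge\sqrt y/2$, and so $\widetilde Q(D,H)\ge y/4$. This proves the claim.

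Use the test \eqref{eq:test} with $b=b_n$, with the measure $\omega$ that belongs to $\widetilde Q$, and with
\[
G_t(H)=c_0t\,g_H\big(\ip H{\widehat\Sigma_{1,t}-\widehat\Sigma_{2,t}}\big),\qquad g_H(z)=|z|\wedge(z^2/\nF H^2),
\]
where $g_0=0$. Lemmas \ref{lem:conc}(b) and \ref{lem:scan}(a) bound the Type I error. Under \eqref{eq:alt} we have $|\ip H{\Sigma_1-\Sigma_2}|\ge\kappa\ip HD$. Since $\kappa<1$ and $z^2/\nF H^2\ge2z-\nF H^2$, it follows that $g_H(\ip H{\Sigma_1-\Sigma_2})\ge\kappa^2\widetilde Q(D,H)/2$. The function $g_H$ also satisfies \eqref{eq:quasi}. For $t\in\mathcal T$ with $\Delta/2<t\le\Delta$, Lemma \ref{lem:conc}(b) therefore gives $G_t(H)\ge c_0\rho\widetilde Q(D,H)/8-N(H)$ with $\EE e^{N(H)}\le2$. Now apply Lemma \ref{lem:scan}(b).

For part B, draw $D$ from the prior of Lemma \ref{lem:dual}(a) for $Q$. Apply Proposition \ref{prop:matrix} to $\Xi=(\gamma/8)^{1/2}D$, with $R=p\gamma$ and $b=b_n$. Here $\ell=\log(e+p^2\gamma/b_n)\le C\log(ep)$. The condition of Lemma \ref{lem:mixture} then holds with $L=\ell^4$ and $\beta=c\gamma/(8\ell^4)$.
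\end{proof}

\subsection{Proofs of results from Section \ref{sec:norm}}

We use two known results. Let $T\subseteq\RR^p$ be a symmetric subset of the unit ball, and let $\mathsf w(T)=\EE\sup_{x\in T}x^\top\zeta$ for $\zeta\sim\mathrm N_p(0,I)$.

The matrix deviation inequality \citep{liaw} concerns a $t\times p$ matrix $A$ with independent, isotropic rows of sub-Gaussian norm at most $\tau$. It states that, with probability at least $1-2e^{-y}$,
\[
\sup_{x\in T}\big|\lVert Ax\rVert-\sqrt t\lVert x\rVert\big|\le C\tau^2\{\mathsf w(T)+\sqrt y\}.
\]
The Dvoretzky--Milman theorem \citep[Theorem 11.3.3]{vershynin} implies that for every integer $1\le k\le c\,\mathsf w(T)^2$ there is a $k\times p$ matrix $G$ with $\mathsf w(T)/2\le\sup_{x\in T}z^\top Gx\le3\mathsf w(T)/2$ for all $z\in S^{k-1}$.

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Take $\sigma=1$. Put $y=b_n+\log(16/\delta)$ and $\varepsilon_t=C\tau^2\{\sqrt{d(V)}+\sqrt y\}/\sqrt t$. Consider $t$ observations with common covariance $\Sigma$, and apply the deviation inequality to $T=\Sigma^{1/2}(V\cup-V)$. With probability at least $1-2e^{-y}$, the empirical standard deviations along all $v\in V$ are within $\varepsilon_t$ of the true ones. Reject if, for some $t\in\mathcal T$,
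\[
\sup_{v\in V}\big|(v^\top\widehat\Sigma_{1,t}v)^{1/2}-(v^\top\widehat\Sigma_{2,t}v)^{1/2}\big|>2\varepsilon_t .
\]
The Type I error is at most $4|\mathcal T|e^{-y}\le\delta/2$. Under the alternative, take $t\in\mathcal T$ with $\Delta/2<t\le\Delta$. The population version of the supremum is at least $\lambda^V(\Sigma_1-\Sigma_2)/2\ge\{\rho/(8t)\}^{1/2}$. This exceeds $4\varepsilon_t$ if $\rho\ge C\{d(V)\vee b_n\}$, and the Type II error is then at most $4e^{-y}\le\delta/2$.

For the lower bound, there are an integer $k\ge cd(V)$ and a $k\times p$ matrix $F$ such that
\[
1/4\le\sup_{v\in V}|z^\top Fv|\le3/4\qquad\text{for all }z\in S^{k-1}.
\]
If $d(V)$ is below an absolute constant, take $k=1$ and $F=v_0^\top/2$ with $v_0\in V$. Otherwise, choose $\Sigma$ attaining at least half of the supremum that defines $d(V)$, and take $F=G\Sigma^{1/2}/\{2\mathsf w(T)\}$, with $T$ as above and $G$ from the Dvoretzky--Milman theorem.

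Consider Gaussian data $Y_i\in\RR^k$ in the problem of Section \ref{sec:spike}, with directions $z\in\{\pm k^{-1/2}\}^k$. Under the uniform prior, $\EE\exp\{k(z^\top z')^2/4\}\le\sqrt2$ and $\EE\exp\{b_n(z^\top z')^2/2\}\le e^{b_n/2}$. Lemma \ref{lem:mixture} thus applies both with $\beta=k/4$ and large $L$, and with $\beta=b_n/2$ and $L=2$. So this problem has error at least $1-\delta$ when $\rho\le c\{(k\vee b_n)\wedge n\}$. Now put $X_i=F^\top Y_i+\zeta_i/2$, with independent $\zeta_i\sim\mathrm N_p(0,I)$. The covariances of the $X_i$ are positive definite and satisfy $\lambda^V\le9/16+1/4<1$. This transformation maps null laws to null laws, and a change of size $\kappa$ to one with $\lambda^V(\Sigma_1-\Sigma_2)\ge\kappa/16$. Hence $\mathcal M^V(\rho/256)\ge1-\delta$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:dual}
In the setting of Definition \ref{def}, suppose that $\gamma=\gamma(Q,b)\in(0,\infty)$.
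\begin{enumerate}
\item[(a)] There is a prior $\pi$ with $\EE_\pi\exp\{\gamma Q(u,a)/8\}\le e^b$ for all $a\in\mathcal A$.
\item[(b)] There is a probability measure $\omega$ on $\mathcal A$ with $\int\exp\{2\gamma Q(u,a)\}\,d\omega(a)\ge e^b$ for all $u\in\mathcal U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $\pi$ with $\pi\{Q(\cdot,a)\ge y\}\le e^{b-\gamma y/2}$ for all $a$ and $y$. Then $\gamma Q/2$ is stochastically dominated by $b$ plus a standard exponential variable. Hence $\EE_\pi e^{\gamma Q/8}\le\frac43e^{b/4}\le e^b$.

(b) For each prior $\pi$ there are $a$ and $y$ with $\pi\{Q(\cdot,a)\ge y\}\ge e^{b-2\gamma y}$, so that $\EE_\pi e^{2\gamma Q(u,a)}\ge e^b$. The map $(\omega,\pi)\mapsto\iint e^{2\gamma Q}\,d\omega\,d\pi$ is affine in each argument and weakly continuous in $\omega$, which ranges over a compact convex set. The minimax theorem of \citet{fan} allows us to exchange the infimum over $\pi$ with the maximum over $\omega$.
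\end{proof}

\begin{lemma}\label{lem:scan}
Let $\omega$ be as in Lemma \ref{lem:dual}(b). Let $\psi$ be the test \eqref{eq:test}, with the maximum taken over at most $2e^b$ values of $t$. Put $\lambda=1+2\log(8/\delta)$.
\begin{enumerate}
\item[(a)] If $\EE e^{G_t(a)}\le2$ for all $t$ and $a$, then $\EE\psi\le\delta/2$.
\item[(b)] Suppose that, for some $t$ and $u$ and for all $a$, we have $G_t(a)\ge2\lambda\gamma Q(u,a)-N(a)$ almost surely, where $N(a)\ge0$ and $\EE e^{N(a)}\le2$. Then $\EE(1-\psi)\le\delta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Fubini's theorem, Markov's inequality and a union bound. For (b), Jensen's inequality gives $\int e^{2\lambda\gamma Q(u,a)}d\omega(a)\ge e^{\lambda b}$. Let $\nu$ be the probability measure proportional to $e^{2\lambda\gamma Q(u,a)}d\omega(a)$. By Jensen's inequality again,
\[
\log\int e^{G_t}d\omega\ge\lambda b-\int N\,d\nu,\qquad\EE\exp\Big(\int N\,d\nu\Big)\le2 .
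\]
Since $b\ge1$, acceptance requires $\int N\,d\nu\ge\log(8/\delta)$. This has probability at most $\delta/4$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $t\le n/2$. Suppose that the first $t$ observations have covariance $\Sigma_1$ and the last $t$ have covariance $\Sigma_2$. There is $c_0>0$, depending only on $w,\tau$ in (a) and absolute in (b), such that the following hold.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass}, fix a unit vector $v$ and put $U_i=\log(v^\top\widehat\Sigma_{i,t}v/v^\top\Sigma_iv)$. Then $\EE\exp\{c_0tg(U_1-U_2)\}\le2$.
\item[(b)] For Gaussian data with $\Sigma_1,\Sigma_2\preccurlyeq I$, fix $0\preccurlyeq H\preccurlyeq I$ and put $U_i=\ip H{\widehat\Sigma_{i,t}-\Sigma_i}$. Then $\EE\exp\{c_0tg_H(U_1-U_2)\}\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $e^{U_i}=t^{-1}\sum_{k=1}^tY_k^2$, with $Y_k$ as in Assumption \ref{ass}. Bernstein's inequality \citep[Theorem 2.8.1]{vershynin} gives $\PP(|e^{U_i}-1|\ge y)\le2e^{-ctg(y)}$. This bounds $\PP(U_i\ge z)$ by $2e^{-ctg(z)}$ for all $z>0$. After reducing $c$, it gives the same bound for $\PP(U_i\le-z)$ when $z\le z_0=2\log(2\pi ew^2)$. For $z>z_0$ we argue as in Lemma 1 of \citet{moen}. The density bound gives $\EE e^{-\theta Y_k^2}\le w\sqrt{\pi/\theta}$, so Chernoff's bound with $\theta=e^z/2$ yields
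\[
\PP(U_i\le-z)\le(2\pi ew^2e^{-z})^{t/2}\le e^{-tz/4}.
\]
Thus $\PP\{tg(U_i)\ge x\}\le4e^{-cx}$. By \eqref{eq:quasi}, $\PP\{tg(U_1-U_2)\ge x\}\le8e^{-cx/4}$. Integrating proves the claim for small $c_0$.

(b) The variable $tU_i$ is a weighted sum of independent centered $\chi^2_1$ variables. The weights are the eigenvalues of $\Sigma_i^{1/2}H\Sigma_i^{1/2}$, each repeated $t$ times. They are at most one, and their squares sum to at most $t\nF H^2$. Bernstein's inequality gives $\PP\{tg_H(U_i)\ge x\}\le2e^{-cx}$, and we conclude as in (a).
\end{proof}

The next lemma adapts the mixture over changepoint locations of \citet{liu} and \citet{moen}.

\begin{lemma}\label{lem:mixture}
Let $D,D'$ be independent draws from a prior on $\mathcal D$. Suppose that $\EE\exp(\beta\ip D{D'})\le3e^{b_n/L}$ for some $\beta>0$ and $L\ge\log(e+\beta/b_n)$. Then $\mathcal M(\rho)\ge\mathcal M_{\mathrm G}(\rho)\ge1-\delta$ whenever $\rho\le c(\beta\wedge n)$, where $c>0$ depends only on $\delta$.
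\end{lemma}

\begin{proof}
Take $\sigma=1$ and $c\le1/16$. Let $\mathcal T_\rho=\{t\in\mathcal T:t\ge4\rho\}$ and $k=|\mathcal T_\rho|$. The largest element of $\mathcal T$ exceeds $n/4$, so $k\ge1$. The smallest element of $\mathcal T_\rho$ is at most $1\vee8\rho\le b_ne^L$. Hence $n\le2^{k+1}b_ne^L$. Since $\log(8b)\le\frac45e^b$ for $b\ge1$,
\[
e^{b_n}=\log(8n)\le2k+L+\tfrac45e^{b_n}.
\]
It follows that $e^{b_n}\le15kL$, so $e^{b_n/L}\le15kL^{1/L}\le22k$. Therefore $\EE\exp(\beta\ip D{D'})\le66k$.

Draw $t_0=2^i$ uniformly from $\mathcal T_\rho$, independently of $D$, and put $\kappa=(\rho/t_0)^{1/2}\le1/2$. Gaussian data with $\Sigma_1=I-\kappa D$ and $\Sigma_2=I$ then belong to $H_1(\rho)$. Let $\phi_\Sigma$ be the density of $\mathrm N_p(0,\Sigma)$. For positive semidefinite $A,A'$ of operator norm less than one, a Gaussian integral gives
\begin{equation}\label{eq:det}
\int\phi_{I-A}\,\phi_{I-A'}/\phi_I=\det(I-AA')^{-1/2}.
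\end{equation}
Let primes denote an independent draw. The eigenvalues of $\kappa\kappa'DD'$ lie in $[0,1/4]$, where $-\frac12\log(1-x)\le x$. So the chi-square divergence of the mixture from the Gaussian null with covariance $I$ satisfies
\[
1+\chi^2=\EE\det(I-\kappa\kappa'DD')^{-(t_0\wedge t_0')/2}\le\EE\exp\big(2^{-|i-i'|/2}\rho\ip D{D'}\big).
\]
We have $e^{\theta x}-1\le\theta e^x$ for $\theta\in[0,1]$, and $\EE\,2^{-|i-i'|/2}\le6/k$. Hence $\chi^2\le(\rho/\beta)(6/k)(66k)\le396c$. Finally, $\mathcal M_{\mathrm G}(\rho)\ge1-\sqrt{\chi^2}/2$.
\end{proof}

\begin{lemma}\label{lem:exist}
Let $U$ and $Z_*$ be finitely valued, and let $f$ be continuous on the simplex of laws on the support of $U$. Among finitely valued $Z$ that are defined jointly with $(U,Z_*)$ and determine $Z_*$, the quantity $\EE f\{\mathrm{Law}(U|Z)\}$ attains its maximum.
\end{lemma}

\begin{proof}
We may treat each value of $Z_*$ separately. Choosing $Z$ then amounts to writing the conditional law of $U$ as a finite mixture. The convex hull of the graph of $f$ is compact. Its highest point above that law is therefore attained, and it is a finite convex combination of points of the graph.
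\end{proof}

Both objectives to which we applied Lemma \ref{lem:exist} have this form, because $\MI(U;Z)$ is the average of $\KL\{\mathrm{Law}(U|Z)\,\|\,\mathrm{Law}(U)\}$. The last lemma is a standard case of Klein's inequality.

\begin{lemma}\label{lem:klein}
Let $\varphi(x)=x\log x$, and let $N$ be a finitely supported, positive semidefinite random matrix with mean $\bar N$. Then
\[
\EE\Tr\varphi(N)-\Tr\varphi(\bar N)\ge\EE\nF{N^{1/2}-\bar N^{1/2}}^2 .
\]
\end{lemma}

\begin{proof}
The range of $\bar N$ contains that of $N$, so we may assume that $\bar N$ is invertible. For $x\ge0$ and $y>0$, the inequality $\log s\le s-1$ gives
\[
x\log x-x\log y-x+y\ge(\sqrt x-\sqrt y)^2 .
\]
Let $(x_i,e_i)$ and $(y_k,f_k)$ be the eigenvalues and orthonormal eigenvectors of $N$ and $\bar N$. Apply the inequality to $(x_i,y_k)$, multiply by $(e_i^\top f_k)^2$, and sum. This gives
\[
\Tr\{\varphi(N)-N\log\bar N-N+\bar N\}\ge\nF{N^{1/2}-\bar N^{1/2}}^2 .
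\]
Taking expectations completes the proof.
\end{proof}

\end{document}
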